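# The Value of Logic Constraints: Minimax Theory for Support Constraint Machines

Claude

*Autonomous unpublished manuscript*

**Abstract**

How many supervised examples does a knowledge base save? The question is answered for propositional knowledge about $n$ tasks, imposed at every input through the product T-norm. The tasks lie in a Sobolev ball of order $k>d/2$ and are observed with Gaussian noise on a grid of $N$ points in $[0,1]^d$. Let $D$ be the logarithm of the largest number of implicants of the knowledge base that share a model. For every knowledge base with $D>0$, and in an explicit non-asymptotic range of $N$, the minimax risk is that of $D$ unconstrained tasks, up to factors that depend only on $k$ and $d$. A suitably regularized, globally optimal Support Constraint Machine attains this order. When the dimension of the feasible set is small compared with $D$, the leading constant as $N\to\infty$ is enclosed between two spectral constants, neither of which can be improved. They coincide for $d=1$. For many mutually exclusive predicates, the constant is determined in every dimension: it is the value of an optimal partition problem for the polyharmonic operator.

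**Keywords:** learning from constraints, logic constraints, support constraint machines, minimax risk, Pinsker's theorem, optimal partitions.

## 1. Introduction

### 1.1 Motivations

Gnecco et al. (2015) model an agent as the smoothest vector of tasks that agrees with some examples and with constraints quantified over the input space. Their representer theorems describe this agent, the Support Constraint Machine (SCM). The experiments that they review show that logic constraints improve prediction. In their conclusions, they leave open the effect of constraints on generalization.

A constraint shrinks the hypothesis space, so it can only improve an upper bound on complexity. To know what the constraint is worth, one needs a matching lower bound. Counting equations does not help, because the feasible set of a logic rule is usually singular and non-convex. For instance, $n$ mutually exclusive predicates leave a feasible set of dimension one, yet we shall see that they cost about $\log n$ tasks.

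### 1.2 Overview of the main results

Let $R$ be the radius of the Sobolev ball and $\sigma$ the noise level. Theorem 8 shows that, in the range (4), the minimax risk has the order

$$R^{\frac{2d}{2k+d}}\Big(\frac{\sigma^2D}{N}\Big)^{\frac{2k}{2k+d}}.$$

The constants are uniform over all $n$ and all knowledge bases with $D>0$. Without knowledge, $D=n\log 2$. Hence, at high accuracy, knowledge divides the required number of examples by a factor of order $n/D$. The SCM realizes this gain, even if the rules are enforced only at the supervised inputs.

Theorem 10 concerns the leading constant as $N\to\infty$. Let $s$ be the dimension of the feasible set. Up to a relative error that vanishes with $s/D$, the risk is

$$\Psi_N(\lambda):=\Big(\frac{R^2}{\lambda}\Big)^{\frac{d}{2k+d}}\Big(\frac{2\sigma^2D}{N}\Big)^{\frac{2k}{2k+d}} \tag{1}$$

for some $\lambda$ between an isoperimetric constant $\lambda_{\rm iso}$ and a partition constant $\lambda_{\rm part}$. Mutual exclusion gives $\lambda_{\rm part}$. The rule "at most $s$ predicates hold" gives $\lambda_{\rm iso}$ as $s\to\infty$. For $d=1$ the two constants are equal.

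### 1.3 Related literature

The T-norm translation follows Diligenti et al. (2012). Its feasible set is also the zero set of the semantic loss of Xu et al. (2018), and van Krieken et al. (2024) describe it as the cubical complex of implicants. Generalization bounds with side knowledge, label constraints and pointwise constraints appear in Tulabandhula and Rudin (2015), Wang et al. (2023) and Boero et al. (2026). The preprint arXiv:2612.37278 derives minimax rates under a linear differential law. We know of no earlier matching bounds for arbitrary propositional knowledge.

Without constraints, the rate is due to Stone (1982), and the constant to Pinsker (1980) and Nussbaum (1985). The closest sharp results concern sparsity. Donoho et al. (1992) found the risk $2s\log(n/s)$ for $s$-sparse vectors. Raskutti et al. (2012) found the rates for a sparse set of smooth components. In our problem, the permitted supports form an arbitrary hereditary family, and the support changes with the input.

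Several tools are borrowed:

- Union bounds over subspaces are standard in model selection (Birgé and Massart (2001)).
- Bounding risk by description length goes back to Barron; see Yang and Barron (1999).
- We use the identity of Guo et al. (2005) much as it is used for all-or-nothing transitions (Niles-Weed and Zadik (2020)).
- Proposition 9 adapts the proof of Shearer's inequality (Chung et al. (1986)).

Lemma 5 is related in spirit to Barvinok and Samorodnitsky (2007), who estimate the size of a set family from a random maximum.

Section 2 formulates the problem, and Section 3 proves the main theorems. Section 4 gives case studies, and Section 5 lists open issues. The Appendix contains facts on Sobolev spaces.

## 2. Learning from logic constraints

Fix integers $d\ge1$ and $k>d/2$. Positive constants $c,C$ depend only on $k$ and $d$, unless a subscript indicates otherwise. Logarithms are natural, and $H$ denotes entropy. For a vector $z$, we write $\operatorname{supp}z:=\{j:z_j\ne0\}$.

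### 2.1 Knowledge bases

**Definition 1** [FEASIBLE SET] *A knowledge base is a satisfiable propositional formula $\varphi$ in $n$ predicates. Its feasible set $K$ is the union of the faces of $[0,1]^n$ all of whose vertices are models of $\varphi$.*

If $\varphi$ is written in non-tautological clauses, $K$ is the solution set of their product T-norm translations. For example, $p_1\wedge p_2\Rightarrow p_3$ becomes $f_1f_2(1-f_3)=0$.

**Definition 2** [IMPLICANT ENTROPY] *For a model $v$, let $\mathcal S_v$ be the family of sets $S$ of predicates such that flipping any subset of $S$ in $v$ gives a model. Put*

$$D:=\max_v\log|\mathcal S_v|,\qquad s:=\max_v\max_{S\in\mathcal S_v}|S|=\dim K .$$

The members of $\mathcal S_v$ correspond to the implicants that contain $v$. The family is *hereditary*, that is, closed under subsets. In particular, $s\log2\le D$. We assume $s\ge1$, since otherwise all admissible tasks are constant.

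By considering the smallest face that contains $z$, one obtains, for $z\in K$ and $v\in\{0,1\}^n$,

$$\max_j|z_j-v_j|<1\ \Longrightarrow\ v\text{ is a model and }\operatorname{supp}(z-v)\in\mathcal S_v. \tag{2}$$

Conversely, if $v$ is a model, $z\in[0,1]^n$ and $\operatorname{supp}(z-v)\in\mathcal S_v$, then $z\in K$.

### 2.2 Admissible tasks and supervision

Let $\mathcal X=[0,1]^d$, and let $\|\cdot\|$ be the $L^2$ norm. The parsimony index is

$$\|f\|_P^2:=\sum_{|\alpha|=k}\frac{k!}{\alpha!}\|\partial^\alpha f\|^2 .$$

Sobolev functions are identified with their continuous representatives. Let $\mathcal F_\varphi$ be the set of $f\in W^{k,2}(\mathcal X)^n$ with $f(x)\in K$ for all $x$. Let $\mathcal F_\varphi(R)$ be its subset where $\|f\|_P\le R$. This subset is compact in the uniform norm.

The inputs $x_1,\dots,x_N$ are the centers of a partition of $\mathcal X$ into $N$ equal cubes. The targets are

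$$y_\kappa=f(x_\kappa)+\sigma\xi_\kappa ,$$

where the $\xi_\kappa$ are independent standard Gaussian vectors in $\mathbb R^n$. We write $\|u\|_N^2:=N^{-1}\sum_\kappa|u(x_\kappa)|^2$. An additional subscript $Q$ restricts a sum or an integral to $Q$.

**Definition 3** [MINIMAX RISK AND SCM] *The minimax risk is*

$$\mathcal R_N:=\inf_{\hat f}\ \sup_{f\in\mathcal F_\varphi(R)}\mathbb E\|\hat f-f\|^2,$$

*where the infimum is over all estimators. An SCM with parameter $\gamma>0$ is a measurably chosen global minimizer of*

$$\frac1N\sum_\kappa|y_\kappa-g(x_\kappa)|^2+\gamma\|g\|_P^2 .$$

*The holonomic SCM minimizes over $\mathcal F_\varphi$. The pointwise SCM minimizes over all $g\in W^{k,2}(\mathcal X)^n$ with $g(x_\kappa)\in K$ for every $\kappa$.*

For $N\ge k^d$, minimizers exist by weak compactness.

### 2.3 Two spectral constants

For a scalar function $u\ne0$, let $\lambda(u):=\|u\|_P^2/\|u\|^2$, with both norms taken on the domain of $u$. A *bump* is a nonzero, nonnegative, compactly supported element of $W^{k,2}(\mathbb R^d)$.

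**Definition 4** [ISOPERIMETRIC AND PARTITION CONSTANTS] *Put*

$$\lambda_{\rm iso}:=\inf_u\ \lambda(u)\,|\{u>0\}|^{2k/d},\qquad 
\lambda_{\rm part}:=\inf_{M,\,u_1,\dots,u_M}M^{-1-2k/d}\sum_{i=1}^M\lambda(u_i).$$

*The first infimum is over all bumps. The second is over $M\ge1$ and bumps supported in $\mathcal X$ with $u_iu_{i'}=0$ for $i\ne i'$.*

By Lemma 13, $0<\lambda_{\rm iso}\le\lambda_{\rm part}<\infty$, and the two are equal when $d=1$.

## 3. Minimax theorems

### 3.1 Information and Bayes risk

In this section, all priors have finite support. For a random vector $\theta$ and an independent standard Gaussian vector $\xi$, put

$$\mathcal B_t(\theta):=\mathbb E\big|\theta-\mathbb E[\theta\mid\sqrt t\,\theta+\xi]\big|^2,\qquad I_t:=I(\theta;\sqrt t\,\theta+\xi).$$

The Bayes risk $\mathcal B_t$ is non-increasing in $t$, and Guo et al. (2005) prove that

$$2I_t=\int_0^t\mathcal B_{t'}(\theta)\,dt'. \tag{3}$$

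The first lemma shows that every hereditary family is as hard to learn as its cardinality allows.

**Lemma 5** [A PRIOR FOR EVERY HEREDITARY FAMILY] *Let $\mathcal S$ be a hereditary family of subsets of $\{1,\dots,n\}$, each of size at most $s$, with $D=\log|\mathcal S|>0$. There is a random vector $\theta\ge0$ that always satisfies*

$$\operatorname{supp}\theta\in\mathcal S,\qquad|\theta|^2\le2D,\qquad\max_j\theta_j^2\le8\log2n,$$

*and has $\mathcal B_1(\theta)\ge cD$. Moreover, for every $\eta\in(0,1)$ there is $\delta_\eta>0$ such that, if $s\le\delta_\eta D$, one can achieve $\mathcal B_1(\theta)\ge2(1-\eta)^2D$.*

**Proof.** Let $S$ be uniform on $\mathcal S$. Put $B_j:=1_{j\in S}$ and $p_j:=\mathbb P(B_j=1\mid B_1,\dots,B_{j-1})$. Deleting $j$ maps the members that contain $j$ injectively to members that do not, so $p_j\le1/2$. With $H_2$ the binary entropy, the chain rule gives

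$$D=\mathbb E\sum_jH_2(p_j),\qquad\text{and also}\qquad\mathbb E\sum_jp_j=\mathbb E|S|\le s.$$

Let $p_0:=(2n)^{-4}$ and

$$\vartheta_j:=B_j\,1_{p_j\ge p_0}\sqrt{2\log(1/p_j)} .$$

The conditional probabilities of the realized bits have product $e^{-D}$. Hence $|\vartheta|^2\le2D$. The other two pointwise requirements are clear for $\vartheta$.

Let $i(p)$ be the mutual information between a Bernoulli$(p)$ variable $B$ and $Y=\mu B+\xi$, where $\mu=\sqrt{2\log(1/p)}$. Fix $z>0$, and let $A=\{Y>\mu-z\}$. As $p\to0$,

$$\mathbb P(A)\le p+e^{-(\mu-z)^2/2}=p^{1-o(1)}.$$

Data processing gives

$$i(p)\ge p\,\mathrm{KL}(\mathbb P_{Y|B=1}\|\mathbb P_Y)\ge p\Big[\mathbb P(\xi>-z)\log\frac1{\mathbb P(A)}-\log2\Big].$$

Since $z$ is arbitrary, $i(p)/H_2(p)\to1$ as $p\to0$. The ratio is continuous and positive on $(0,1/2]$. On that interval, therefore, $i\ge c_0H_2$ for an absolute constant $c_0\in(0,1]$. Likewise, for every $\eta'>0$, we have $i(p)\ge(1-\eta')H_2(p)-C_{\eta'}p$.

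Now let $Y=\vartheta+\xi$, and let $\mathsf h$ denote differential entropy. Given $B_{<j}$, the variable $Y_j$ is independent of $Y_{<j}$. Thus

$$I(\vartheta;Y)=\sum_j\big[\mathsf h(Y_j|Y_{<j})-\mathsf h(\xi_j)\big]\ge\sum_j\big[\mathsf h(Y_j|B_{<j})-\mathsf h(\xi_j)\big]=\mathbb E\sum_ji(p_j)1_{p_j\ge p_0}.$$

The omitted indexes carry entropy at most $nH_2(p_0)\le1/4\le\min(D/2,s)$. Hence $I(\vartheta;Y)\ge c_0D/2$ always, and $I(\vartheta;Y)\ge(1-\eta^2)D$ if $s/D$ is small enough.

By (3), $2I(\vartheta;Y)\le2tD+(1-t)\mathcal B_t(\vartheta)$ for $0<t<1$. The vector $\theta=\sqrt t\,\vartheta$ therefore satisfies

$$\mathcal B_1(\theta)=t\,\mathcal B_t(\vartheta)\ge\frac{2t}{1-t}\big(I(\vartheta;Y)-tD\big).$$

Take $t=c_0/4$ for the first claim and $t=1-\eta$ for the second. ■

**Lemma 6** [PRIORS MADE OF BUMPS] *Let $\theta^1,\dots,\theta^M$ be independent random vectors, with $\theta^i$ supported in a fixed set $J_i$. Let $u_1,\dots,u_M$ be bumps supported in $\mathcal X$, with $\|u_i\|_N\le1$. For $i\ne i'$, assume that $u_iu_{i'}=0$ or $J_i\cap J_{i'}=\emptyset$. Then $f=\sigma N^{-1/2}\sum_iu_i\theta^i$ satisfies*

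$$\|f\|_P^2=\frac{\sigma^2}N\sum_i\|u_i\|_P^2|\theta^i|^2 .$$

*If $f$ always belongs to $\mathcal F_\varphi(R)$, then*

$$\mathcal R_N\ge\frac{\sigma^2}N\sum_i\|u_i\|^2\,\mathcal B_1(\theta^i).$$

**Proof.** The derivatives of a Sobolev function vanish almost everywhere on its zero set. So the spaces $u_i\otimes\mathbb R^{J_i}$ are mutually orthogonal for $\|\cdot\|$, $\|\cdot\|_N$ and $\|\cdot\|_P$. The data reduce to independent observations $\|u_i\|_N\theta^i+\xi^i$, and the loss splits over $i$. The claim follows from the monotonicity of $\mathcal B_t$. ■

**Lemma 7** [RISK AND DESCRIPTION LENGTH] *Let $V$ be an affine subspace of dimension at most $n_V$ that is a function of the random vector $\theta$. For $\eta\in(0,1)$ and $\beta>0$,*

$$(1-\eta)\mathcal B_1(\theta)\le2H(V)+\mathbb E\operatorname{dist}(\theta,V)^2+\beta^{-1}\mathcal B_\eta(\theta)+n_V\log(1+\beta).$$

**Proof.** Let $Y'=\sqrt\eta\,\theta+\xi'$ and $Y''=\sqrt{1-\eta}\,\theta+\xi''$, with independent noises. The pair is equivalent to one observation with $t=1$. By (3),

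$$(1-\eta)\mathcal B_1(\theta)\le2(I_1-I_\eta)=2I(\theta;Y''|Y')\le2H(V)+2I(\theta;Y''|Y',V).$$

Let $\hat\theta=\mathbb E[\theta|Y']$. Let $\pi$ be the orthogonal projection onto $V$, and $\pi_0$ its linear part. The last mutual information is at most the mean divergence of $\mathcal N(\sqrt{1-\eta}\,\theta,\mathrm{Id})$ from any law determined by $(Y',V)$. Choose the law $\mathcal N(\sqrt{1-\eta}\,\pi\hat\theta,\ \mathrm{Id}+\beta\pi_0)$. Twice the divergence is then at most

$$\operatorname{dist}(\theta,V)^2+\frac{|\pi_0(\theta-\hat\theta)|^2}{1+\beta}+n_V\log(1+\beta).$$

Taking expectations completes the proof. ■

### 3.2 The order of the risk

Put $m:=\big(NR^2/(\sigma^2D)\big)^{d/(2k+d)}$, so that $R^2m^{-2k/d}=\sigma^2Dm/N$. One may think of $m$ as the number of regions that the data can resolve.

**Theorem 8** [MINIMAX RATE FOR EVERY KNOWLEDGE BASE] *There are $c,C>0$, depending only on $k$ and $d$, with the following property. Let $\varphi$ be any knowledge base with $s\ge1$, and assume that*

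$$1\le m\le\frac{cN}{1+\sigma^2\log2n}. \tag{4}$$

*Let $\hat f$ be the holonomic or the pointwise SCM with $\gamma=m^{-2k/d}$. Then*

$$c\,\frac{\sigma^2Dm}N\ \le\ \mathcal R_N\ \le\sup_{f\in\mathcal F_\varphi(R)}\mathbb E\big[\|\hat f-f\|^2+\|\hat f-f\|_N^2\big]\ \le\ C\,\frac{\sigma^2Dm}N .$$

**Proof.** *Lower bound.* After negating some predicates, we may assume that $0$ is a model and that $\log|\mathcal S_0|=D$. Fix a smooth bump $\psi\le1$ supported in the interior of $\mathcal X$. With $J=\lceil m^{1/d}\rceil$ and $\alpha\in(0,1)$, put

$$u_i(x)=\alpha J^{d/2}\psi(Jx-i),\qquad i\in\{0,\dots,J-1\}^d.$$

Let the $\theta^i$ be independent copies of the vector of Lemma 5 for $\mathcal S_0$, and form $f$ as in Lemma 6. By (4),

$$\|u_i\|_N^2\le2^d\alpha^2,\qquad f_j^2\le\frac{8\sigma^2J^d\log2n}N\le1,\qquad\|f\|_P^2\le C\alpha^2R^2 .$$

Also $f\ge0$ and $\operatorname{supp}f(x)\in\mathcal S_0$ for all $x$. For a small constant $\alpha$, Lemma 6 applies and gives the lower bound.

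*Upper bound, step 1: a decomposition that preserves supports.* Fix $f\in\mathcal F_\varphi(R)$. Let $g$ be any competitor of the pointwise SCM. Put

$$u=g-f,\qquad\|u\|_*^2=\|u\|_N^2+\gamma\|u\|_P^2 .$$

Define $L$ by $2^{Ld}\le m<2^{(L+1)d}$. Let $L'$ be the largest integer with $2^{-L'}\ge kN^{-1/d}$. By (4), $0\le L\le L'$.

For $L\le l\le L'$, let $\Pi_l$ apply the interpolation of Lemma 11 on each dyadic cube of side $2^{-l}$. Write $u=\sum_{l=L}^{L'+1}u_l$, where

$$u_L=\Pi_Lu,\qquad u_l=\Pi_lu-\Pi_{l-1}u\quad(L<l\le L'),\qquad u_{L'+1}=u-\Pi_{L'}u .$$

Let $\mathcal Q_l$ be the dyadic partition of level $\min(l,L')$, and put $q=(2k)^d$. At the inputs in a cube $Q\in\mathcal Q_l$, we have $u_l=\sum_{x\in X_Q}\psi_xu(x)$. Here the $\psi_x$ are fixed scalar functions. The set $X_Q$ consists of at most $q$ fixed inputs, which lie in $Q$ or, for $L<l\le L'$, in its parent. Lemma 11 (i) gives

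$$\|u_l\|_N\le C2^{-k(l-L)}\|u\|_*,\qquad\sum_{Q\in\mathcal Q_l}\sum_{x\in X_Q}|u(x)|^2\le C2^{ld}\|u\|_*^2,\qquad\|u\|\le C\|u\|_* . \tag{5}$$

*Step 2: counting supports.* For each input $x$, fix a vertex $v(x)$ nearest to $f(x)$. Let $B(x)=\{j:g_j(x)=1-v_j(x)\}$. Since $|u_j(x)|\ge1/2$ on this set, $|B(x)|\le4|u(x)|^2$.

Flipping $B(x)$ in $v(x)$ gives a vertex $v'(x)$ to which (2) applies with $z=g(x)$. Therefore

$$\operatorname{supp}u(x)\subseteq\operatorname{supp}(f(x)-v(x))\cup B(x)\cup S\quad\text{for some }S\in\mathcal S_{v'(x)}.$$

Fix $l$ and $Q\in\mathcal Q_l$, and let $b=\sum_{x\in X_Q}|B(x)|$. The values of $u_l$ at the inputs in $Q$ lie in a member of a deterministic family $\mathcal E_b$ of linear spaces. The family has at most $(qn)^be^{qD}$ members, each of dimension at most $q(2qs+b)$.

Let $\pi_E$ denote orthogonal projection onto $E$, and put

$$Z_{l,Q}^2:=\sup_{b\ge0}\ \max_{E\in\mathcal E_b}\big(|\pi_E\xi|^2-C_1b\log2n\big)\ge0 .$$

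We have $\mathbb E\exp(|\pi_E\xi|^2/4)=2^{\dim E/2}$ and $s\log2\le D$. For $C_1$ large, summing over $b$ and $E$ gives $\mathbb E\exp(Z_{l,Q}^2/4)\le e^{CD}$. By Jensen's inequality, $\mathbb EZ_{l,Q}^2\le CD$.

*Step 3: the noise term.* By step 2,

$$\sum_{x_\kappa\in Q}\xi_\kappa\cdot u_l(x_\kappa)\le\sqrt N\,\|u_l\|_{N,Q}\Big(Z_{l,Q}^2+4C_1\log(2n)\sum_{x\in X_Q}|u(x)|^2\Big)^{1/2}.$$

Sum over $Q$ using the Cauchy–Schwarz inequality and (5), and then sum over $l$. The series $\sum_l2^{-(k-d/2)(l-L)}$ converges. Simultaneously for all $g$, we obtain

$$\frac\sigma N\sum_\kappa\xi_\kappa\cdot u(x_\kappa)\le Z\|u\|_*+C\sqrt{\frac{\sigma^2m\log2n}N}\ \|u\|_*^2, \tag{6}$$

where

$$Z=\frac{C\sigma}{\sqrt N}\sum_l2^{-k(l-L)}\Big(\sum_QZ_{l,Q}^2\Big)^{1/2}.$$

Minkowski's inequality gives $\mathbb EZ^2\le C\sigma^2Dm/N$. By (4), the last coefficient in (6) is at most $1/8$.

Now take $g=\hat f$. Compare its objective with that of $f$, and use $\|u\|_P^2\le2\|\hat f\|_P^2+2R^2$. This gives

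$$\tfrac12\|u\|_*^2\le2Z\|u\|_*+\tfrac14\|u\|_*^2+2\gamma R^2 .$$

Hence $\|u\|_*^2\le C(Z^2+\gamma R^2)$. The last inequality in (5) completes the proof. ■

### 3.3 Describing the predicates that matter

For the sharp constant, we must decide which predicates to estimate on each region. Naming a predicate costs information, and ignoring it costs its squared norm. The next proposition balances the two costs. Its idea is that a slowly varying predicate occupies a large set, while all the predicates present at one point share the entropy $D$.

**Proposition 9** [DESCRIPTION ON ONE BLOCK] *Let $\lambda_*=\lambda_{\rm iso}$, or let $s=1$ and $\lambda_*=\lambda_{\rm part}$. For $\eta\in(0,1)$, put*

$$\bar\lambda=\frac{\lambda_*}{1+\eta},\qquad a=\max_{\mu\ge0}\big(\mu-\bar\lambda\mu^{1+2k/d}\big).$$

*There are integers $T,q$, depending only on $\eta,k,d$, with the following property. Let $v$ be a model and $Q=[0,T]^d$. Let $u\ge0$ be a random element of $W^{k,2}(Q)^n$ with finitely many values, such that $\operatorname{supp}u(x)\in\mathcal S_v$ for all $x$. Then there is a set $W$ of at most $qs$ predicates, which is a function of $u$, such that*

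$$\frac{H(W)}D+\mathbb E\sum_{j\notin W}\|u_j\|^2\le(1+2\eta)aT^d+\frac{qs}D+\mathbb E\|u\|_P^2 .$$

**Proof.** Call a nonnegative scalar function $w\neq0$ on $Q$ *slow* if $\lambda(w)\le1$. Let $\Gamma$ be the union of the unit lattice cubes of $Q$ that touch $\partial Q$. Take a smooth cutoff $0\le\chi\le1$ that vanishes near $\partial Q$ and equals $1$ outside $\Gamma$. Its derivatives can be bounded independently of $T$.

Apply Lemma 12 on the cubes of $\Gamma$, together with the Leibniz rule. For every $\eta'>0$ there is $\epsilon_0>0$, independent of $T$, such that a slow $w$ with $|\{w>0\}\cap\Gamma|\le\epsilon_0$ satisfies

$$\|\chi w\|_P\le(1+C\eta')\|w\|_P,\qquad\|\chi w\|\ge(1-\eta')\|w\| .$$

Call such a $w$ *interior*. We fix $\eta'$ so small that

$$\lambda(\chi w)\le(1+\eta)\lambda(w)\quad\text{for every interior }w. \tag{7}$$

We then fix $T$ so large that $|\Gamma|/\epsilon_0\le\eta aT^d$.

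We shall construct sets $W_t$, for $0<t<1$, of size at most $qs$ and with two properties. First, $W_t$ contains every $j$ for which $u_j$ is slow and $1-\lambda(u_j)>t$. Second,

$$\int_0^1H(W_t)\,dt\le(1+2\eta)aT^dD+qs. \tag{8}$$

The first property gives $\int_0^11_{j\notin W_t}\|u_j\|^2dt\le\|u_j\|_P^2$ for every $j$, slow or not. Averaging over $t$ then shows that some $W_t$ satisfies the proposition.

*The case $\lambda_*=\lambda_{\rm iso}$.* Consider the measure

$$d\nu=\big((1+\eta)a+\epsilon_0^{-1}1_\Gamma\big)dx ,$$

whose mass is at most $(1+2\eta)aT^d$. We claim that every slow $w$ satisfies

$$\nu(\{w>0\})>1-\lambda(w). \tag{9}$$

If $w$ is not interior, the left side exceeds $1$. If it is interior, put $\mu=1/|\{w>0\}|$. By (7), $\lambda(w)\ge\bar\lambda\mu^{2k/d}$. Hence $1-\lambda(w)\le a/\mu$, which proves (9).

The slow functions of unit norm form a compact subset of $C(Q)$, on which $\lambda$ is lower semicontinuous. By (9), each such $w$ admits a nonempty compact set $\Omega$ with

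$$\Omega\subset\{w>0\},\qquad\nu(\Omega)>1-\lambda(w).$$

Both conditions persist in a neighborhood of $w$. So finitely many sets $\Omega_1,\dots,\Omega_r$ serve all slow functions. Order them by decreasing $\nu$-measure.

Assign each slow $u_j$ to the first set that serves it, and let $A_i$ be the set of indexes assigned to $\Omega_i$. Then $|A_i|\le s$. Put

$$W_t=\bigcup_{i:\ \nu(\Omega_i)>t}A_i,\qquad e_i=H(A_i\mid A_1,\dots,A_{i-1}).$$

The first property holds by construction. The union runs over an initial segment, so

$$\int_0^1H(W_t)\,dt\le\sum_ie_i\,\nu(\Omega_i).$$

For fixed $x$, the sets $A_i$ with $x\in\Omega_i$ are disjoint subsets of $\operatorname{supp}u(x)$. Their union therefore belongs to $\mathcal S_v$, and jointly they take at most $e^Dr^s$ values. Since conditioning reduces entropy,

$$\sum_{i:\ x\in\Omega_i}e_i\le H\big((A_i)_{i:\ x\in\Omega_i}\big)\le D+s\log r .$$

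Integrating against $\nu$ proves (8), for any $q\ge\max(r,\nu(Q)\log r)$.

*The case $s=1$, $\lambda_*=\lambda_{\rm part}$.* Now the sets $\{u_j>0\}$ are disjoint. At most $|\Gamma|/\epsilon_0$ of the slow components are not interior. Suppose that $\mu T^d$ of them are interior. By (7) and scaling, the sum of their quotients $\lambda(u_j)$ is at least $\bar\lambda\mu^{1+2k/d}T^d$.

That sum is also at most $\mu T^d$. So the number of slow components is bounded by some $q=q(\eta,k,d)$. Moreover,

$$\sum_{j:\ u_j\text{ slow}}\big(1-\lambda(u_j)\big)\le aT^d+|\Gamma|/\epsilon_0\le(1+\eta)aT^d .$$

Let $W_t$ consist of the $j$ with $u_j$ slow and $1-\lambda(u_j)>t$. Its elements come from a fixed set of at most $e^D$ predicates. Thus $H(W_t)\le\log(q+1)+D\,\mathbb E|W_t|$. Integration in $t$ gives (8). ■

### 3.4 The leading constant

**Theorem 10** [SHARP CONSTANTS] *For every $\varepsilon>0$ there is $\delta=\delta(\varepsilon,k,d)>0$ with the following property. Fix $R,\sigma>0$ and a knowledge base with $1\le s\le\delta D$. Then, with $\Psi_N$ as in (1), the following hold for all sufficiently large $N$.*

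*(i) $(1-\varepsilon)\Psi_N(\lambda_{\rm part})\le\mathcal R_N\le(1+\varepsilon)\Psi_N(\lambda_{\rm iso})$.*

*(ii) If $s=1$, then $\mathcal R_N\le(1+\varepsilon)\Psi_N(\lambda_{\rm part})$.*

*(iii) If $\varphi$ states that at most $s$ predicates hold, and $s\ge1/\delta$, then $\mathcal R_N\ge(1-\varepsilon)\Psi_N(\lambda_{\rm iso})$.*

**Proof.** Put $\tau=2\sigma^2D/N$. We choose a small $\eta\in(0,1/2)$ in terms of $\varepsilon$, then $\delta$ in terms of $\eta$, and finally let $N\to\infty$.

*Lower bound in (i).* Assume again that $\log|\mathcal S_0|=D$, and put $\lambda'=(1+\eta)\lambda_{\rm part}$. Choose $M_1$ bumps of unit norm in $\mathcal X$, with pairwise zero products, whose quotients sum to at most $\lambda'M_1^{1+2k/d}$.

Tile $\mathcal X$ by $J^d$ rescaled copies of this configuration. Normalize the resulting $M=J^dM_1$ bumps so that $\|u_i\|=1-\eta$. Then

$$\sum_i\|u_i\|_P^2\le\lambda'M^{1+2k/d}.$$

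Take the largest $J$ with $\tau\lambda'M^{1+2k/d}\le R^2$. Then $J\to\infty$, $J^d/N\to0$ and $\tau M\sim\Psi_N(\lambda')$. By uniform continuity of the original bumps, $\|u_i\|_N\le1$ for large $N$.

Attach independent copies of the second vector of Lemma 5 to the bumps. The resulting $f$ tends to zero uniformly, so it eventually belongs to $\mathcal F_\varphi(R)$. Lemma 6 gives $\mathcal R_N\ge(1-\eta)^4\tau M$, as required.

*Proof of (iii).* By Lemma 13 (ii) and scaling, there is a bump $\psi$ with

$$|\operatorname{supp}\psi|=1,\qquad\lambda(\psi)\le(1+\eta)\lambda_{\rm iso}.$$

Translate it along a cubic lattice with $(1-\eta)s$ points per unit volume. For large $s$, each point lies in at most $s$ translated supports. This holds because the measure of a small neighborhood of the compact set $\operatorname{supp}\psi$ is close to $1$.

Color the lattice periodically with at most $C_\eta s$ colors, so that translates of the same color have disjoint supports. Give each color its own pool of $n'=\lfloor n/(C_\eta s)\rfloor$ predicates, and put $D'=\log(n'+1)$. Since

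$$s/\delta\le D\le s\log(en/s),$$

a small $\delta$ makes $D'$ as large as we wish and ensures that $sD'\ge(1-\eta)D$.

Shrink the configuration by a factor $h$, and keep the translates supported in $\mathcal X$. Their number is $M\sim(1-\eta)sh^{-d}$. Normalize them to norm $1-\eta$. To each, attach an independent copy of the second vector of Lemma 5, for the family of subsets of its pool with at most one element. At every $x$, at most $s$ components of the resulting $f$ are nonzero.

Put $\tau'=2(1-\eta)sD'\sigma^2/N\ge(1-\eta)^2\tau$, and choose $h$ by $\tau'\lambda(\psi)h^{-d-2k}=R^2$. As above, Lemma 6 applies for large $N$. It yields

$$\mathcal R_N\ge\big((1-\eta)^4-o(1)\big)\tau'h^{-d}\ge(1-C\eta)\Psi_N(\lambda_{\rm iso}).$$

*Upper bounds in (i) and (ii).* Take $\lambda_*,\bar\lambda,a,T,q$ from Proposition 9, and write $\Psi=\Psi_N(\bar\lambda)$. Substituting $M=\mu h^{-d}$ in the definition of $a$ gives

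$$\tau ah^{-d}+R^2h^{2k}=\max_{M\ge0}\big[\tau M+h^{2k}(R^2-\tau\bar\lambda M^{1+2k/d})\big].$$

Choose $h$ so that the maximum occurs where the inner parenthesis vanishes. The value is then $\Psi$. Alter $h$ by a factor $1+o(1)$, so that $\mathcal X$ splits into $(Th)^{-d}$ blocks of side $Th$. We have

$$\tau ah^{-d}+R^2h^{2k}=(1+o(1))\Psi,\qquad h\to0,\qquad Nh^d\to\infty. \tag{10}$$

*Step 1: reduction to a prior.* Let $\Theta\subset\mathbb R^{nN}$ be the compact set of vectors $\theta=(f(x_\kappa)/\sigma)_\kappa$ with $f\in\mathcal F_\varphi(R)$. For a compact set of Gaussian means, the quadratic minimax risk is the supremum of the Bayes risks of finitely supported priors (Johnstone (2019), Chapter 4).

An estimate of $\theta$ may be projected onto the convex hull of $\Theta$. After multiplication by $\sigma$, its interpolant $\hat f$ of least seminorm has $\|\hat f\|_P\le R$. Lemma 11 (ii), applied to $\hat f-f$ on each block, gives

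$$\mathcal R_N\le(1+o(1))\frac{\sigma^2}N\sup\mathcal B_1(\theta)+o(\Psi),$$

where the supremum is over those priors. Fix a prior, and select one function $f$ for each value of $\theta$. All the estimates below are uniform in the prior.

*Step 2: a random affine space.* Fix a finite $1/8$-net of $\mathcal F_\varphi(R)$ in the uniform norm, independent of $N$. Let $g$ be the first element of the net within $1/8$ of $f$. Then $H(g)=O(1)$.

For large $N$, every element of the net oscillates by at most $1/8$ on each block $Q$. Let $v_Q$ be a vertex nearest to the value of $g$ at the lower corner $x_Q$ of $Q$. Then $|f_j-v_{Q,j}|\le3/4$ on $Q$, so (2) applies throughout the block.

Conditionally on $g$, apply Proposition 9 to

$$u_j(z)=(h^d/\tau)^{1/2}\,|f_j(x_Q+hz)-v_{Q,j}| .$$

The absolute value only changes a fixed sign. We obtain sets $W_Q$. Multiply the resulting inequalities by $\tau$, sum over the blocks and average over $g$. By (10),

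$$\frac{2\sigma^2}N\sum_QH(W_Q|g)+\mathbb E\sum_Q\sum_{j\notin W_Q}\|f_j-v_{Q,j}\|_Q^2\le\Big(1+2\eta+C_\eta\frac sD+o(1)\Big)\Psi. \tag{11}$$

Subdivide each block into cubes of side $h/J$. Consider the functions whose $j$-th component, on each block $Q$, has the following form:

- it equals $v_{Q,j}$ if $j\notin W_Q$;
- it is a polynomial of degree less than $k$ in each variable, on each small cube, if $j\in W_Q$.

Let $V$ be the affine space of their sample vectors, divided by $\sigma$. Then

$$\dim V\le qs(kJ)^dh^{-d},\qquad H(V)\le H(g)+\sum_QH(W_Q|g).$$

By Lemma 11 (i), the components in the sets $W_Q$ contribute at most $C(h/J)^{2k}R^2$ to $\sigma^2N^{-1}\operatorname{dist}(\theta,V)^2$. This is at most $\eta\Psi$ for a suitable integer $J=J(\eta,k,d)$. For the other components, Lemma 11 (ii) compares the empirical norms with the norms in (11). Since $1/N=o(\Psi)$, we get

$$\frac{\sigma^2}N\big[2H(V)+\mathbb E\operatorname{dist}(\theta,V)^2\big]\le\Big(1+3\eta+C_\eta\frac sD+o(1)\Big)\Psi .$$

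*Step 3: conclusion.* For large $N$, Theorem 8 applies with noise level $\sigma/\sqrt\eta$. It gives $\sigma^2N^{-1}\mathcal B_\eta(\theta)\le C'_\eta\Psi$.

Use Lemma 7 with $\beta=C'_\eta/\eta$, and multiply by $\sigma^2/N$. The third term is at most $\eta\Psi$. The fourth is at most $C_\eta(s/D)\tau h^{-d}$, and $\tau h^{-d}\le C\Psi$. Therefore

$$\mathcal R_N\le\frac{1+4\eta+C_\eta s/D+o(1)}{1-\eta}\,\Psi,\qquad\Psi\le(1+\eta)\Psi_N(\lambda_*).$$

The constant $C_\eta$ depends only on $\eta,k,d$. Choosing $\eta$ and then $\delta$ completes the proof. ■

## 4. Case studies

### 4.1 Some knowledge bases

| Knowledge base | Number of models | $s$ | $D$ |
|---|---|---|---|
| none | $2^n$ | $n$ | $n\log2$ |
| at most one predicate holds | $n+1$ | $1$ | $\log(n+1)$ |
| at most $s$ predicates hold | $\sum_{i\le s}\binom ni$ | $s$ | $\log\sum_{i\le s}\binom ni$ |
| $p_n\Rightarrow p_{n-1},\dots,p_2\Rightarrow p_1$, with $n\ge2$ | $n+1$ | $1$ | $\log3$ |
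| complete $b$-ary taxonomy of depth at least 2 | $n+1$ | $1$ | $\log(b+2)$ |

Table 1: Implicant entropy of some knowledge bases. In the taxonomy, the predicates are the non-root nodes, each node implies its parent, and siblings are exclusive.

The number of models does not determine the value of knowledge. A chain of implications and a mutual exclusion rule both have $n+1$ models, but the first costs a bounded number of tasks and the second about $\log n$. The cost of a taxonomy does not grow with its depth.

The gap can be much larger. The cube contains induced cycles through a fixed fraction of its vertices (Abbott and Katchalski (1988)). A formula with these models removes only $O(1)$ bits of uncertainty, yet it has $D=\log3$.

For mutual exclusion with $R=\sigma=1$, condition (4) holds as soon as $N\ge C\log2n$. Theorem 8 thus allows exponentially many predicates.

### 4.2 Explicit constants

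For $d=k=1$, both spectral constants equal $\pi^2$. By Theorem 10, as $N\to\infty$ and then $n\to\infty$, the risk for $n$ exclusive predicates is asymptotic to

$$\Big(\frac{2R\,\sigma^2\log n}{\pi N}\Big)^{2/3}.$$

For $d=k=2$, the disk minimizes the first clamped plate eigenvalue at fixed area (Nadirashvili (1995); Ashbaugh and Benguria (1995)), and its first eigenfunction is positive. With Lemma 13 (ii), this gives $\lambda_{\rm iso}\approx1030$. The bump $[x_1(1-x_1)x_2(1-x_2)]^2$ on the square gives $\lambda_{\rm part}\le1296$. Hence the two values of $\Psi_N$ in Theorem 10 (i) differ by less than 8%.

### 4.3 Convex relaxations

Convex translations of logic are attractive for optimization (Giannini et al. (2019)). Suppose that the learner knows only that $f$ takes values in a convex set of dimension $n'$. That set contains a small $n'$-dimensional cube. After a similarity, Theorem 8 for the empty knowledge base shows that, for large $N$, the minimax risk is at least of the order of that of $n'$ free tasks. For the rule "at most one predicate holds", every convex set containing $K$ has $n'=n$. Replacing the rule by such a set therefore loses the whole asymptotic gain.

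## 5. Conclusions and open issues

In the setting studied here, the implicant entropy measures the statistical value of every propositional knowledge base, and the SCM extracts this value up to a constant factor. When $s/D$ is small, the leading constant is governed by the shapes of the regions that the predicates can occupy.

Several questions remain:

1. The upper bounds of Theorem 10 come from a minimax argument. We do not claim that the SCM attains the sharp constant.
2. Theorem 8 concerns a global minimizer of a non-convex problem, and says nothing about the cost of finding it.
3. The noise affects all tasks. Labels that always obey the rules, or that cover only some tasks, call for a separate analysis.
4. We have not evaluated $\lambda_{\rm part}$ for $d\ge2$. It is a higher-order analogue of the constant in the eigenvalue partition problem of Caffarelli and Lin (2007).

## Appendix A. Technical lemmas

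Cubes in a partition are taken half-open when inputs are counted.

**Lemma 11** *Let $Q\subseteq\mathcal X$ be an axis-parallel cube of side $r\ge kN^{-1/d}$, and let $u\in W^{k,2}(Q)^n$.*

*(i) There is an operator $\Pi_Q$ of interpolation at $k^d$ inputs in $Q$, by polynomials of degree less than $k$ in each variable, such that*

$$r^d\sup_Q|u-\Pi_Qu|^2\le Cr^{2k}\|u\|_{P,Q}^2,\qquad r^d\sup_Q|u|^2\le C\big(\|u\|_{N,Q}^2+r^{2k}\|u\|_{P,Q}^2\big).$$

*Also, $\|u\|_{N,Q}^2\le(2r)^d\sup_Q|u|^2$.*

*(ii) For a function $\omega$ that depends only on $k,d$ and tends to $0$ at infinity,*

$$\big|\|u\|_{N,Q}^2-\|u\|_Q^2\big|\le\omega(Nr^d)\big(\|u\|_Q^2+r^{2k}\|u\|_{P,Q}^2\big).$$

**Proof.** It suffices to treat $n=1$ and to sum over the components.

(i) The cube contains at most $(2r)^dN$ inputs. Among them are $\lfloor rN^{1/d}/k\rfloor^d\ge cNr^d$ disjoint tensor grids of $k^d$ points, each with spacing at least $r/(2k)$. Interpolation on any of these grids is bounded in the uniform norm by a constant $C$.

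Let $\Pi_Q$ use the first grid. The Bramble–Hilbert lemma and the Sobolev embedding give the first estimate. Averaging over the grids gives $r^d\sup_Q|p|^2\le C\|p\|_{N,Q}^2$ for the polynomials $p$ in question. Taking $p=\Pi_Qu$ gives the second estimate.

(ii) Rescale $Q$ to the unit cube. The functions with $\|u\|^2+\|u\|_P^2\le1$ are uniformly bounded and equicontinuous. So the Riemann sums of their squares converge uniformly. ■

**Lemma 12** *For every $\eta>0$ there is $\epsilon_0\in(0,1)$ with the following property. If $Q$ is a cube of side $r$, $u\in W^{k,2}(Q)$ and $|\{u\ne0\}|\le\epsilon_0r^d$, then*

$$\sum_{|\alpha|<k}r^{2(|\alpha|-k)}\|\partial^\alpha u\|_Q^2\le\eta^2\|u\|_{P,Q}^2 .$$

**Proof.** By scaling, take $r=1$. If the claim fails, there is a sequence with unit $W^{k-1,2}$ norm that is bounded in $W^{k,2}$ and tends to zero in measure. This contradicts Rellich's theorem. ■

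**Lemma 13** *The following hold.*

*(i) $0<\lambda_{\rm iso}\le\lambda_{\rm part}<\infty$.*

*(ii) The value of $\lambda_{\rm iso}$ is unchanged if $\{u>0\}$ is replaced by its closure $\operatorname{supp}u$.*

*(iii) For $d=1$, both constants equal the least eigenvalue $\lambda_1$ of $(-1)^ku^{(2k)}=\lambda u$ in $W_0^{k,2}(0,1)$.*

**Proof.** (i) If $|\{u>0\}|=1$, the Fourier transform of $u$ is bounded by $\|u\|$. At least half of its squared norm therefore lies outside the centered ball of volume $1/2$. This gives $\lambda_{\rm iso}>0$. The inequality $\lambda_{\rm iso}\le\lambda_{\rm part}$ is Jensen's inequality for $t\mapsto t^{-2k/d}$, and finiteness is clear.

(ii) Let $u$ be a bump supported in a box $B$. Take $\epsilon_0$ from Lemma 12 with $\eta=1$. Let $G_r$ be the union of the dyadic cubes of side $r$ in which $\{u>0\}$ has relative measure at most $\epsilon_0$. By the density theorem, $1_{G_r}\to1_{\{u=0\}}$ almost everywhere as $r\to0$. Hence $\|u\|_{G_r}+\|u\|_{P,G_r}\to0$.

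Fix $\zeta>0$. Take a smooth $0\le\chi\le1$ on the unit cube that equals $1$ near the boundary and vanishes on a subcube of volume $1-\zeta$. Multiply $u$ by a rescaled copy of $\chi$ on each cube of $G_r$. By Lemma 12, the resulting functions $u_r\ge0$ converge to $u$ in both $\|\cdot\|$ and $\|\cdot\|_P$. Moreover,

$$\limsup_{r\to0}|\operatorname{supp}u_r|\le|\{u>0\}|+\zeta|B| .$$

Let $\zeta\to0$.

(iii) Cover the support of a bump by disjoint open intervals of total length $\ell$, close to the measure of the support. On each interval, $\|u\|_P^2\ge\lambda_1\ell^{-2k}\|u\|^2$. By (ii), $\lambda_{\rm iso}\ge\lambda_1$. The first clamped eigenfunction on an interval is positive (Gazzola et al. (2010), Chapter 3). Taking $M=1$ in Definition 4 gives $\lambda_{\rm part}\le\lambda_1$. ■
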